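# Gray Codes and Probabilistic Shaping for BICM with PAM at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-SNR loss of bit-interleaved coded modulation (BICM) is minimized over all Gray labelings of equally spaced $M$-PAM. The bits are independent, the alphabet is translated to zero mean, and probabilistic shaping may reduce the input entropy by at most $r$ bits. For fixed $r$ and $M\to\infty$, the least gap to the Shannon limit has order $M^{-1}\exp(-\sqrt{2r\ln M})$ if $0\le r<1$ and order $M^{-2}$ if $1\le r<2$. It is zero if $r\ge2$, where it is attained by holding two bits constant. One explicit Gray code is order-optimal in all these regimes. In particular, the 1.25 dB loss of the binary reflected Gray code is not a consequence of the Gray property: even with uniform bits, the least loss is of order $1/M$. There is a price at intermediate SNR. With uniform bits on the Gaussian channel, any sequence of PAM labelings with vanishing loss has, at each fixed SNR, the same limiting rate as the natural binary code.

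## I. Introduction

In bit-interleaved coded modulation (BICM) [1], [2], the receiver treats the bits of a label separately. Its standard achievable rate, the BICM generalized mutual information (BICM-GMI), therefore depends on the labeling. For pulse amplitude modulation with $M=2^m$ equally spaced points ($M$-PAM), the two ends of the signal-to-noise ratio (SNR) axis favor different labelings. At high SNR, the BICM-GMI approaches the input entropy as fast as the mutual information does if and only if the labeling is a Gray code [3]. At low SNR and with uniform bits, the natural binary code (NBC) reaches the Shannon limit (SL) of $-1.59$ dB [4], and up to trivial operations no other labeling does [5, Th. 14]. The binary reflected Gray code (BRGC) misses the SL by an amount that grows to 1.25 dB as $M\to\infty$ [6, Th. 3].

Nonuniform bit probabilities offer a way around this conflict. Guillén i Fàbregas and Martinez [7, Th. 2] showed that the BRGC reaches the SL when all bits but one per dimension are held constant. Agrell and Alvarado [8] then determined all first-order optimal (FOO) constellations, i.e., those that reach the SL, for arbitrary bit probabilities. They are the zero-mean linear projections of a hypercube. It follows that, for $M\ge4$, shaping cannot make Gray-labeled PAM FOO while all points remain in use. In [8, Example 7], BRGC-labeled 8-PAM approaches the SL as its entropy, and with it the high-SNR rate, collapses to one bit. These results leave open how close to the SL a Gray labeling can come, and how much entropy it must give up to get there.

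In this paper, the least loss is determined to within a constant factor for every fixed entropy budget. The results are listed in Table I. The lower bounds hold for all Gray labelings and all independent bit distributions within the budget, and the matching upper bounds come from a single recursive Gray code. With uniform bits, the loss can be made to vanish as $1/M$, and no faster. For $M\ge16$, reaching the SL exactly costs precisely two bits of entropy, where the BRGC pays $m-1$. We also prove that the behavior of the NBC at a fixed SNR is inherited, as $M\to\infty$, by all uniform PAM labelings that approach the SL.

Gray codes that follow a prescribed order have been studied for other purposes. The monotone codes of Savage and Winkler [9] follow the Hamming weight. The closest relative of our construction that we know of is a code of Amarilli *et al.* [10, App. B.3], designed for enumeration with constant delay. It traverses a binary tree, and its rank formula is, apart from correction terms, affine in the bits that describe a node. To our knowledge, neither the least possible distance from a Gray code to an affine function nor its dependence on the bit probabilities has been determined before.

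## II. Preliminaries

### A. Notation

Words in $\mathcal B^n=\{0,1\}^n$ are written $\boldsymbol v=v_1\cdots v_n$. The word whose only one is in position $k$ is $\boldsymbol e_k$, and $\oplus$ is bitwise exclusive-OR. We identify $\mathcal B^n$ with the words of $\mathcal B^{n+1}$ that end in zero. A function on $\mathcal B^m$ is *affine* if it has the form $a_0+\sum_k a_kv_k$ with real coefficients. Entropies are in bits. The binary entropy function is $h$, and $h^{-1}$ is its inverse with values in $[0,1/2]$. Constants in $O$, $\Omega$, and $\Theta$ may depend on the entropy budget $r$ but not on $m$.

### B. System Model

A *labeling* is a list of all $M=2^m$ words of $\mathcal B^m$. Its *position function* $x:\mathcal B^m\to\{0,\ldots,M-1\}$ gives the place of each word in the list. Two words are *neighbors* if they are consecutive in the list. The labeling is *Gray* if neighbors always differ in exactly one bit.

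The mapper input $\boldsymbol C=C_1\cdots C_m$ has independent bits and distribution $P$. Let

$$p_k\triangleq\min\{P_{C_k}(0),P_{C_k}(1)\},\qquad H\triangleq\sum_{k=1}^m h(p_k).$$

A bit with $p_k=0$ is called *frozen*. Frozen bits are allowed, provided that $H>0$.

The channel is $Y=X+Z$, where $Z$ is Gaussian with zero mean and variance $N_0/2$. The input $X$ is a positive multiple of $x(\boldsymbol C)-\mathbb E[x(\boldsymbol C)]$, that is, $M$-PAM translated to zero mean. With $E_{\rm s}=\mathbb E[X^2]$ and $\rho=E_{\rm s}/N_0$, the BICM-GMI is

$$I(\rho)\triangleq\sum_{k=1}^m I(C_k;Y).$$

As $\rho\to\infty$, $I(\rho)$ tends to $H$. If no bit is frozen, the ratio $(H-I(\rho))/(H-I(X;Y))$ tends to a weighted average, with positive weights, of the Hamming distances between neighbors [3, Ths. 1 and 5]. The limit is thus 1 exactly for Gray labelings.

### C. The Low-SNR Loss

Let $\alpha$ be the derivative of $I(\rho)$ at zero. For each unfrozen bit, put $\chi_k=(C_k-\mathbb E[C_k])/\sqrt{p_k(1-p_k)}$. The expression for $\alpha$ in [8, Th. 7] factors as

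$$\alpha=\frac{\log_2\mathrm e}{E_{\rm s}}\sum_{k:\,p_k>0}\big(\mathbb E[X\chi_k]\big)^2. \tag{1}$$

**Definition 1 (Loss).** The loss of a constellation is $\Delta\triangleq1-\alpha/\log_2\mathrm e$. For $r\ge0$, $\Delta^*(m,r)$ is the infimum of $\Delta$ over all Gray labelings of $2^m$-PAM and all bit probabilities with $H\ge m-r$.

At vanishing SNR, the required bit energy-to-noise ratio is $1/\alpha=(\ln2)/(1-\Delta)$. The gap to the SL is therefore $-10\log_{10}(1-\Delta)$ dB, and FOO means $\Delta=0$.

Formula (1) also holds for the fading channels of [8], and hence so do all our results on $\Delta$. A translation away from zero mean increases $E_{\rm s}$ and leaves the sum in (1) unchanged, so the lower bounds on $\Delta$ hold for every translation.

The next lemma collects standard facts. The quantity $1-\Delta$ is a normalized degree-one Fourier weight [11, Ch. 8], known for uniform bits as the linearity index [12].

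**Lemma 1.** Let $V$ be the variance of $x(\boldsymbol C)$, and let

$$D\triangleq\min_{\ell\ \text{affine}}\mathbb E\big[(x(\boldsymbol C)-\ell(\boldsymbol C))^2\big]$$

be attained by $\ell(\boldsymbol v)=a_0+\sum_ka_kv_k$. Then

$$\Delta=\frac DV,\qquad V-D=\sum_{k=1}^m a_k^2\,p_k(1-p_k), \tag{2}$$

$$\frac{4^H}{2\pi\mathrm e}-\frac1{12}\le V\le\frac{M^2}4. \tag{3}$$

*Proof:* The constant 1 and the $\chi_k$ form an orthonormal basis of the affine functions of $\boldsymbol C$. Hence (2) follows from (1) and Pythagoras' theorem. Adding an independent variable uniform on $[0,1]$ to $x(\boldsymbol C)$ gives a variable with differential entropy $H$ and variance $V+1/12$. The Gaussian maximum-entropy bound then gives the left side of (3). The right side holds because $0\le x<M$. ∎

By (1), $\Delta$ is continuous in the bit probabilities wherever $H>0$. Slightly unfreezing a bit increases $H$. The infimum $\Delta^*(m,r)$ is therefore the same whether or not frozen bits are allowed.

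### D. A New Gray Code

The BRGC is built from two copies of a shorter list that run in opposite directions. This makes its position function far from affine. In the following code, the two copies run in the same direction, and a few words are set aside to connect them. For $n\ge3$, let

$$\boldsymbol z_n\triangleq\boldsymbol e_{n-1}\oplus\boldsymbol e_n,\qquad \boldsymbol u_n\triangleq\boldsymbol e_{n-2}\oplus\boldsymbol e_{n-1}\oplus\boldsymbol e_n .$$

**Definition 2 (Doubly reversed Gray code).** Let $T_3=(010,110,100,101)$ and

$$T_{n+1}=\big(\boldsymbol e_n,\ T_n^{\rm R},\ \boldsymbol z_n,\ \boldsymbol u_n,\ \boldsymbol u_n\oplus\boldsymbol e_{n+1},\ T_n^{\rm R}\oplus\boldsymbol e_{n+1}\big), \tag{4}$$

where $T_n^{\rm R}$ is $T_n$ in reverse order and $\oplus$ acts on every word of a list. The doubly reversed Gray code (DRGC) of order $m\ge3$ is

$$\big(\boldsymbol 0,\ T_m,\ \boldsymbol u_m,\ \boldsymbol z_m,\ \boldsymbol e_m\big). \tag{5}$$

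Its position function is denoted by $x_m$.

**Lemma 2.** The DRGC is a Gray labeling.

*Proof:* See Appendix A. ∎

**Example 1.** The DRGC of order 4 is

0000, 0010, 1010, 1000, 1100, 0100, 0110, 1110, 1111, 1011, 1001, 1101, 0101, 0111, 0011, 0001.

We compare $x_m$ with the affine function $\ell_m$ defined by $\ell_3(\boldsymbol v)=3+v_3$ and

$$\ell_{n+1}(\boldsymbol v,b)=2^n-2-\ell_n(\boldsymbol v)+(2^n-1)b,\qquad \boldsymbol v\in\mathcal B^n,\ b\in\mathcal B. \tag{6}$$

For $\boldsymbol v\in\mathcal B^m$, let $f(\boldsymbol v)$ be the position of its first one, with $f(\boldsymbol 0)=m$. The next lemma shows that the two functions can be far apart only at words that begin with many zeros.

**Lemma 3.** The residual $\eta_m\triangleq x_m-\ell_m$ satisfies

$$\eta_m(\boldsymbol v)=0\quad\text{if } v_1=1 \text{ and } v_2=0, \tag{7}$$

$$|\eta_m(\boldsymbol v)|\le2^{f(\boldsymbol v)+3}\quad\text{for all }\boldsymbol v\in\mathcal B^m, \tag{8}$$

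$$\sum_{\boldsymbol v\in\mathcal B^m}\eta_m(\boldsymbol v)^2=\tfrac78M^2+O(mM). \tag{9}$$

*Proof:* See Appendix B. ∎

## III. Gray-Labeled PAM at Low SNR

**Table I.** The least loss of Gray-labeled $M$-PAM for fixed $r$ and $M\to\infty$. The third column gives bit probabilities with which the DRGC attains the stated order.

| Entropy budget | $\Delta^*(m,r)$ | Bit probabilities | Theorem |
|---|---|---|---|
| $r=0$ | $\Theta(M^{-1})$ | uniform | 5 |
| $0<r<1$ | $\Theta\big(M^{-1}\mathrm e^{-\sqrt{2r\ln M}}\big)$ | all bits slightly favor 1 | 6 |
| $1\le r<2$ | $\Theta(M^{-2})$ | $C_1=1$, others uniform | 8 |
| $r\ge2$ | $0$ | $C_1=1$, $C_2=0$, others uniform | 8 |

### A. A Lower Bound for Arbitrary Distributions

Every bit must change somewhere along a Gray labeling. At that step the position moves by one, while an affine function moves by the full coefficient of the bit. This forces a large residual at some word, and the only remedy is to make that word improbable.

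**Theorem 4.** Let $P_{\min}=\prod_kp_k$. Every Gray-labeled PAM constellation with $V\ge m/4$ satisfies

$$\Delta\ge\frac{P_{\min}}{(1+\sqrt{P_{\min}})^2}\left(1-\sqrt{\frac m{4V}}\right)^2. \tag{10}$$

*Proof:* We may assume that $P_{\min}>0$. Let $\ell$ be as in Lemma 1 and $\eta=x-\ell$. If two neighbors differ in bit $k$, their values of $\eta$ differ by at least $\big||a_k|-1\big|$. Every $k$ occurs for at least one pair of neighbors, and every word belongs to at most two such pairs. Using $(s-t)^2\le2s^2+2t^2$, we obtain

$$\sum_{k=1}^m(|a_k|-1)^2\le4\sum_{\boldsymbol v}\eta(\boldsymbol v)^2\le\frac{4D}{P_{\min}}.$$

By (2) and the triangle inequality in $\mathbb R^m$,

$$\sqrt{V-D}\le\frac12\Big(\sum_{k=1}^ma_k^2\Big)^{1/2}\le\frac{\sqrt m}2+\sqrt{\frac D{P_{\min}}}.$$

Since $\sqrt V\le\sqrt{V-D}+\sqrt D$, it follows that $\sqrt V-\sqrt m/2\le\sqrt D\,(1+P_{\min}^{-1/2})$. Dividing by $\sqrt V$ and squaring gives (10). ∎

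### B. The Least Loss for Uniform Distributions

**Theorem 5.** As $m\to\infty$,

$$\frac{1-o(1)}M\le\Delta^*(m,0)\le\frac{21/2+o(1)}M .$$

The DRGC satisfies the upper bound.

*Proof:* Here $P_{\min}=1/M$ and $V=(M^2-1)/12$, so the lower bound follows from (10). For the DRGC, (9) gives $D\le\frac78M+O(m)$, and the upper bound follows from (2). ∎

For comparison, the BRGC has $\Delta=1-3M^2/(4(M^2-1))$, which tends to $1/4$ [6, Th. 3].

### C. The Least Loss for Nonuniform Distributions

Any fixed positive entropy budget improves on Theorem 5 by an unbounded factor. As long as the budget is too small to freeze a bit, it is order-optimal to spread it evenly over all bits.

**Theorem 6.** For fixed $0<r<1$ and $m\to\infty$,

$$\Delta^*(m,r)=\Theta\Big(M^{-1}\exp\big(-\sqrt{2r\ln M}\big)\Big).$$

The DRGC attains this order.

*Proof:* By (3), $V=\Theta(M^2)$ uniformly over all constellations with $H\ge m-r$.

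For the lower bound, let $p=h^{-1}(1-r)>0$ and $\delta_k=1-2p_k$. The constraint $\sum_k(1-h(p_k))\le r$ implies that $p_k\ge p$ for all $k$. Pinsker's inequality, $1-h(p_k)\ge\delta_k^2/(2\ln2)$, and the Cauchy–Schwarz inequality give

$$\sum_k\delta_k^2\le2r\ln2,\qquad\sum_k\delta_k\le\sqrt{2r\ln M}.$$

Moreover, $-\ln(1-\delta_k)\le\delta_k/(1-\delta_k)\le\delta_k+\delta_k^2/(2p)$. Therefore

$$P_{\min}=\frac1M\prod_k(1-\delta_k)\ge\frac{2^{-r/p}}M\exp\big(-\sqrt{2r\ln M}\big),$$

and Theorem 4 gives the lower bound.

For the upper bound, use the DRGC with $P_{C_k}(0)=q=(1-\delta)/2$ for every $k$, where $q=h^{-1}(1-r/m)$. Then $H=m-r$. The expansion $1-h(q)=\delta^2/(2\ln2)+O(\delta^4)$ yields $m\delta=\sqrt{2r\ln M}+O(m^{-1/2})$.

For $1\le j\le m$, the event $f(\boldsymbol C)=j$ has probability at most $q^{j-1}$. Since $4q\to2$, (8) gives

$$D\le64\sum_{j=1}^m4^jq^{j-1}=O\big((4q)^m\big)=O\big(M\mathrm e^{-m\delta}\big).$$

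Dividing by $V$ completes the proof. ∎

### D. Numerical Examples

**Example 2.** Table II shows $1/\alpha$ for uniform bits, computed from the exact recursion in Appendix C. The two Gray codes perform equally for $M=8$. For larger $M$, the BRGC moves away from the SL, while the DRGC approaches it.

**Table II.** Bit energy-to-noise ratio in dB at vanishing SNR. The SL is $-1.59$ dB.

| $M$ | 8 | 16 | 32 | 64 | 256 | 1024 |
|---|---|---|---|---|---|---|
| BRGC | −0.41 | −0.36 | −0.35 | −0.34 | −0.34 | −0.34 |
| DRGC | −0.41 | −0.65 | −0.78 | −1.04 | −1.43 | −1.55 |

## IV. The Price of First-Order Optimality

### A. The Price in Entropy

Theorem 4 says nothing once a bit is frozen, because the large residuals can then be placed on words that are never sent. A second obstruction remains, which comes from the local structure of a Gray code.

**Theorem 7.** Let $m\ge4$, $0\le r<2$, and $p=h^{-1}(1-r/2)$. Every Gray-labeled $M$-PAM constellation with $H\ge m-r$ satisfies

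$$\Delta\ge\frac{p^5}{36M^2}.$$

*Proof:* By Lemma 1, it suffices to show that $D\ge p^5/144$. Let $\ell$ be as in that lemma and $\eta=x-\ell$. Number the bits so that $p_1$ is the smallest of the $p_k$. For $k\ge2$, we have $2(1-h(p_k))\le r$, and hence $p_k\ge p$. Call an index $k\ge2$ *short* if $1/2<|a_k|<3/2$. We distinguish two cases.

*Case 1: There are two short indices $k$ and $l$.* Partition $\mathcal B^m$ into sets of four words by fixing all the other bits. Each set contains two words $\boldsymbol v$ and $\boldsymbol w=\boldsymbol v\oplus\boldsymbol e_k\oplus\boldsymbol e_l$ with

$$|\ell(\boldsymbol v)-\ell(\boldsymbol w)|=\big||a_k|-|a_l|\big|<1.$$

The parity of the Hamming weight alternates along a Gray labeling, so $x(\boldsymbol v)-x(\boldsymbol w)$ is a nonzero even integer. Thus $|\eta|>1/2$ at one of the two words. That word carries at least a fraction $p^2$ of the probability of its set. Hence $D\ge p^2/4\ge p^5/144$.

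*Case 2: There is at most one short index.* Choose $s\ge2$ such that no index other than $s$ is short. Let $\mathcal U$ be the half of $\mathcal B^m$ on which bit 1 takes a most probable value, so that $P(\mathcal U)\ge1/2$. Write $\boldsymbol v'=\boldsymbol v\oplus\boldsymbol e_1$. If $\boldsymbol v,\boldsymbol w\in\mathcal U$ differ in one bit, then

$$P(\boldsymbol v)\le P(\boldsymbol w)/p. \tag{11}$$

The words of $\mathcal U$ with $|\eta|\ge1/4$ have total probability at most $16D$. Let $\mathcal W$ consist of these words and their neighbors in $\mathcal U$. By (11),

$$P(\mathcal W)\le(1+2/p)\,16D\le48D/p. \tag{12}$$

Let $\mathcal Q$ be the set of $\boldsymbol v\in\mathcal U$ for which $\boldsymbol v$ or $\boldsymbol v'$ is the first or last word of the labeling. Then $|\mathcal Q|\le2$. A word of $\mathcal U$ outside $\mathcal W\cup\mathcal Q$ is called *regular*.

Let $\boldsymbol v$ be regular. If $\boldsymbol v\oplus\boldsymbol e_k$ with $k\ge2$ is a neighbor of $\boldsymbol v$, then $|\eta|<1/4$ at both words. This makes $k$ short, so $k=s$. The two neighbors of $\boldsymbol v$ are therefore $\boldsymbol v\oplus\boldsymbol e_s$ and $\boldsymbol v'$. The word $\boldsymbol v'$ has a second neighbor. It equals $\boldsymbol w'$ for some $\boldsymbol w\in\mathcal U$ that differs from $\boldsymbol v$ in one bit. Define $\phi(\boldsymbol v)=\boldsymbol w$.

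We claim that $\boldsymbol w$ is not regular. If it were, then

$$\boldsymbol v\oplus\boldsymbol e_s,\quad\boldsymbol v,\quad\boldsymbol v',\quad\boldsymbol w',\quad\boldsymbol w,\quad\boldsymbol w\oplus\boldsymbol e_s$$

would be six consecutive words, in this order or the reverse. In particular $\boldsymbol w\ne\boldsymbol v\oplus\boldsymbol e_s$, so $w_s=v_s$. The expression

$$g(\boldsymbol v\oplus\boldsymbol e_s)-g(\boldsymbol v)-g(\boldsymbol w\oplus\boldsymbol e_s)+g(\boldsymbol w)$$

would then equal $0$ for $g=\ell$ and $\pm2$ for $g=x$. This is impossible, since $|x-\ell|<1/4$ at all four words. The claim follows, and thus

$$\mathcal U=\mathcal Q\cup\phi^{-1}(\mathcal Q)\cup\mathcal W\cup\phi^{-1}(\mathcal W).$$

Every $\boldsymbol w$ has at most two preimages under $\phi$, because $\boldsymbol w'$ has at most two neighbors. Hence $\mathcal Q\cup\phi^{-1}(\mathcal Q)$ contains at most six words. Bits 2, 3, and 4 divide $\mathcal U$ into eight classes, each of probability at least $p^3/2$. At least two classes contain none of the six words. By (11) and (12),

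$$p^3\le P\big(\mathcal W\cup\phi^{-1}(\mathcal W)\big)\le(1+2/p)P(\mathcal W)\le144D/p^2,$$

which is the required bound. ∎

The DRGC meets this obstruction to within a constant factor, and it escapes the obstruction as soon as a second bit can be frozen.

**Theorem 8.** For fixed $1\le r<2$ and $m\to\infty$, $\Delta^*(m,r)=\Theta(M^{-2})$. For $r\ge2$ and $m\ge3$, $\Delta^*(m,r)=0$. For every $m\ge4$, the largest entropy of a Gray-labeled $2^m$-PAM constellation that is FOO, with frozen bits allowed, is exactly $m-2$.

*Proof:* Use the DRGC with $C_1=1$ and all other bits uniform. Then $H=m-1$ and $f(\boldsymbol C)=1$. Hence $D\le256$ by (8) and $V=\Omega(M^2)$ by (3). Together with Theorem 7, this proves the first statement.

If also $C_2=0$, then $H=m-2$, and $D=0$ by (7). This proves the second statement. The third follows, because Theorem 7 excludes $\Delta=0$ whenever $H>m-2$. ∎

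**Remark 1.** The position function of the BRGC satisfies

$$M-1-2x(\boldsymbol v)=\sum_{j=1}^m2^{j-1}\prod_{i=j}^m(-1)^{v_i}.$$

If all bits except $k<l$ are fixed, the coefficient of $(-1)^{v_k+v_l}$ is $\sum_{j\le k}\pm2^{j-1}$, which is odd and hence nonzero. The BRGC is therefore never FOO with two unfrozen bits. It must give up at least $m-1$ bits of entropy, where the DRGC gives up two.

### B. The Price at a Fixed SNR

With uniform bits, the DRGC is optimal as $\rho\to\infty$ in the sense of Sec. II-B, and for large $M$ it is nearly optimal as $\rho\to0$. The numerical results in [8, Example 7] show that the NBC is inferior to the BRGC over a wide range of intermediate SNRs. One may ask whether some other labeling approaches the SL without behaving like the NBC there. For large $M$, none does.

**Theorem 9.** Consider uniform bits on the Gaussian channel of Sec. II-B, and a sequence of labelings of $2^m$-PAM, Gray or not, with $\Delta\to0$ as $m\to\infty$. For every fixed $\rho$, their BICM-GMI converges to the same limit as that of the NBC.

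*Proof:* Let $X_m=(2x(\boldsymbol C)-M+1)/M$. Its distribution tends to the uniform one on $[-1,1]$, and $\mathbb E[X_m^2]$ increases to $1/3$. Represent the bits by the first $m$ of a sequence of independent uniform signs $\sigma_1,\sigma_2,\ldots$. After permuting and complementing bits, the best affine approximation of $X_m$ is $\sum_k\beta_{m,k}\sigma_k$ with $\beta_{m,1}\ge\beta_{m,2}\ge\cdots\ge0$.

Since $\Delta\to0$, this sum has the same limiting distribution as $X_m$. Thus, locally uniformly in $t$,

$$\prod_{k}\cos(\beta_{m,k}t)\to\frac{\sin t}t .$$

The first positive zero of the product is $\pi/(2\beta_{m,1})$. The limit is positive on $[0,\pi)$ and changes sign at $\pi$. Hence $\beta_{m,1}\to1/2$.

Dividing by the first factor shows that the product over $k\ge2$ tends to $\sin(t/2)/(t/2)$ wherever $\cos(t/2)\ne0$. These products are characteristic functions of variables with bounded variance, so they are uniformly Lipschitz. The convergence is therefore again locally uniform on $\mathbb R$. Repeating the argument gives $\beta_{m,k}\to2^{-k}$ for every $k$. With $X_\infty=\sum_k2^{-k}\sigma_k$, it follows that

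$$\mathbb E[(X_m-X_\infty)^2]=\mathbb E[X_m^2]-2\sum_k2^{-k}\beta_{m,k}+\frac13\to0. \tag{13}$$

For $m\le\infty$, rescale $X_m$ to $\tilde X_m$ with second moment $2\rho$, and let $Y_m$ be $\tilde X_m$ plus standard Gaussian noise. By (13), the law of $(\sigma_k,Y_m)$ converges in total variation to that of $(\sigma_k,Y_\infty)$. Because $\sigma_k$ is binary, $I(\sigma_k;Y_m)\to I(\sigma_k;Y_\infty)$.

For fixed $J$, independence, the chain rule, and the Gaussian capacity bound give

$$\sum_{k=J+1}^mI(\sigma_k;Y_m)\le I(\tilde X_m;Y_m\mid\sigma_1,\ldots,\sigma_J)\le\frac{\log_2\mathrm e}2\,\mathbb E\big[\operatorname{Var}(\tilde X_m\mid\sigma_1,\ldots,\sigma_J)\big].$$

By (13), the right side tends to $4^{-J}\rho\log_2\mathrm e$. Letting $J\to\infty$ shows that the BICM-GMI tends to $\sum_{k\ge1}I(\sigma_k;Y_\infty)$. This limit does not depend on the sequence of labelings. The NBC, which has $\Delta=0$, is one such sequence. ∎

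### C. Numerical Examples

**Example 3.** For $m=5$, (6) gives $\ell_5(\boldsymbol v)=11+v_3-7v_4+15v_5$. In the 32-PAM alphabet $\{\pm1,\pm3,\ldots,\pm31\}$, the DRGC thus assigns the eight words that begin with 10 to the points $\pm1\pm7\pm15$. These form a zero-mean projected cube. Freezing two bits gives an FOO constellation with entropy 3, whereas the BRGC on the same alphabet is FOO only with entropy at most 1.

**Example 4.** The condition $m\ge4$ in Theorem 7 is necessary. In the Gray labeling 000, 100, 101, 001, 011, 010, 110, 111 of 8-PAM, the words with $v_1=1$ are at the positions $1+5v_2+v_3$. One frozen bit therefore makes it FOO.

## V. Conclusions

For equally spaced, zero-mean PAM with independent bits, the Gray property costs very little at asymptotically low SNR. The least loss is of order $1/M$ with uniform bits, and its order is now known for every fixed entropy budget (Table I). It is governed by two separate obstructions, which disappear when one and two bits, respectively, can be frozen (Theorems 4 and 7). The degenerate distributions that [8] showed to be necessary for first-order optimality can retain $m-2$ bits of entropy, and for $m\ge4$ no more.

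These gains concern the ends of the SNR axis. With uniform bits, a fixed SNR, and $M\to\infty$, approaching the SL means performing like the NBC (Theorem 9). The leading constants in Table I are not determined here. For uniform bits, we have shown only that $M\Delta^*(m,0)$ is asymptotically between $1$ and $21/2$.

## Appendix: Properties of the DRGC

Throughout, $K=2^n$ and $\mathcal E_n=\{\boldsymbol 0,\boldsymbol e_n,\boldsymbol z_n,\boldsymbol u_n\}$.

### A. The Gray Property

*Proof of Lemma 2:* We show by induction that $T_n$ lists every word of $\mathcal B^n\setminus\mathcal E_n$ once, changes one bit per step, begins with $\boldsymbol e_{n-1}$, and ends with $\boldsymbol e_{n-2}\oplus\boldsymbol e_n$. This holds for $n=3$.

Suppose it holds for $n$. The five junctions in (4) then change the single bits $n-2$, $n$, $n-2$, $n+1$, and $n-1$, respectively. The list $T_{n+1}$ begins with $\boldsymbol e_n$ and ends with $\boldsymbol e_{n-1}\oplus\boldsymbol e_{n+1}$. It has no repetitions, and it omits exactly

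$$\boldsymbol 0,\quad\boldsymbol e_{n+1},\quad\boldsymbol e_n\oplus\boldsymbol e_{n+1}=\boldsymbol z_{n+1},\quad\boldsymbol z_n\oplus\boldsymbol e_{n+1}=\boldsymbol u_{n+1}.$$

This completes the induction. Finally, (5) adds the four omitted words, and its four junctions change the single bits $m-1$, $m-1$, $m-2$, and $m-1$. ∎

### B. The Residual

*Proof of Lemma 3:* In the code of order $n$, the list $T_n$ occupies positions $1,\ldots,K-4$. In the code of order $n+1$, its reversed copies occupy $2,\ldots,K-3$ and $K+1,\ldots,2K-4$. Hence

$$x_{n+1}(\boldsymbol v,b)=K-2-x_n(\boldsymbol v)+(K-1)b+\epsilon_n(\boldsymbol v,b), \tag{14}$$

where $\epsilon_n(\boldsymbol v,b)=0$ for $\boldsymbol v\notin\mathcal E_n$. The remaining values are read off from (4) and (5):

| $\boldsymbol v$ | $x_n(\boldsymbol v)$ | $x_{n+1}(\boldsymbol v,0)$ | $x_{n+1}(\boldsymbol v,1)$ | $\epsilon_n(\boldsymbol v,0)$ | $\epsilon_n(\boldsymbol v,1)$ |
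|---|---|---|---|---|---|
| $\boldsymbol 0$ | $0$ | $0$ | $2K-1$ | $2-K$ | $2$ |
| $\boldsymbol e_n$ | $K-1$ | $1$ | $2K-2$ | $2$ | $K$ |
| $\boldsymbol z_n$ | $K-2$ | $K-2$ | $2K-3$ | $K-2$ | $K-2$ |
| $\boldsymbol u_n$ | $K-3$ | $K-1$ | $K$ | $K-2$ | $0$ |

Subtracting (6) from (14) gives

$$\eta_{n+1}(\boldsymbol v,b)=-\eta_n(\boldsymbol v)+\epsilon_n(\boldsymbol v,b). \tag{15}$$

Along the code of order 3, the values of $\eta_3$ are $-3,-2,-1,0,0,1,2,3$, with the zeros at 100 and 101. No word in any $\mathcal E_n$ begins with 10, so (7) follows from (15).

Every word of $\mathcal E_n$ begins with $n-3$ zeros. The length-$n$ prefix of $\boldsymbol v\in\mathcal B^m$ can therefore lie in $\mathcal E_n$ only if $n\le f(\boldsymbol v)+2$. Since $|\epsilon_n|\le2^n$,

$$|\eta_m(\boldsymbol v)|\le3+\sum_{n=3}^{f(\boldsymbol v)+2}2^n\le2^{f(\boldsymbol v)+3},$$

which is (8).

To prove (9), note from (15) that $\eta_n(\boldsymbol 0)+2^n/3-1$ only changes sign from one $n$ to the next. Furthermore, $\boldsymbol e_{n+1}=(\boldsymbol 0,1)$, $\boldsymbol z_{n+1}=(\boldsymbol e_n,1)$, and $\boldsymbol u_{n+1}=(\boldsymbol z_n,1)$. Applying (15) to these words in turn gives, up to $O(1)$ terms,

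$$\eta_n(\boldsymbol 0)=-\frac K3,\quad\eta_n(\boldsymbol e_n)=\frac K6,\quad\eta_n(\boldsymbol z_n)=\frac{5K}{12},\quad\eta_n(\boldsymbol u_n)=\frac{7K}{24}.$$

For the same four words, $\epsilon_n(\boldsymbol v,0)+\epsilon_n(\boldsymbol v,1)$ equals $-K$, $K$, $2K$, and $K$, again up to $O(1)$ terms. The sum of all $\epsilon_n^2$ is $5K^2+O(K)$. Let $S_n=\sum_{\boldsymbol v}\eta_n(\boldsymbol v)^2$. Squaring (15) and summing yields

$$S_{n+1}=2S_n-2\Big(\frac13+\frac16+\frac56+\frac7{24}\Big)K^2+5K^2+O(K)=2S_n+\frac74K^2+O(K).$$

Dividing by $2^{n+1}$ and summing over $n<m$ gives $S_m/M=\frac78M+O(m)$, which is (9). ∎

### C. The Exact Loss for Uniform Bits

Let $A_n(k)=\sum_{\boldsymbol v}(2v_k-1)x_n(\boldsymbol v)$. By (1),

$$1-\Delta=\frac{12}{M^2(M^2-1)}\sum_{k=1}^mA_m(k)^2 .$$

The initial values are $A_3=(0,0,16)$. From (14) and the table in Appendix B, $A_{n+1}(n+1)=K^2$ and

$$A_{n+1}(k)=-2A_n(k)+\begin{cases}-3K,&k\le n-3,\\-K-4,&k=n-2,\\3K-12,&k=n-1,\\5K-8,&k=n.\end{cases}$$

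For example, $A_4=(-12,12,0,64)$ and $A_5=(-24,-44,36,-56,256)$.

## References

[1] E. Zehavi, "8-PSK trellis codes for a Rayleigh channel," *IEEE Trans. Commun.*, vol. 40, no. 5, 1992.

[2] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[3] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, "High-SNR asymptotics of mutual information for discrete constellations with applications to BICM," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014; arXiv:1212.6526.

[4] C. Stierstorfer and R. F. H. Fischer, "Asymptotically optimal mappings for BICM with M-PAM and M²-QAM," *Electron. Lett.*, vol. 45, no. 3, 2009.

[5] E. Agrell and A. Alvarado, "Optimal alphabets and binary labelings for BICM at low SNR," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[6] A. Martinez, A. Guillén i Fàbregas, G. Caire, and F. Willems, "Bit-interleaved coded modulation in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008; arXiv:0710.4046.

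[7] A. Guillén i Fàbregas and A. Martinez, "Shaping bits," arXiv:1001.3036, 2010.

[8] E. Agrell and A. Alvarado, "Signal shaping for BICM at low SNR," arXiv:1202.6404, 2012.

[9] C. D. Savage and P. Winkler, "Monotone Gray codes and the middle levels problem," *J. Combin. Theory Ser. A*, vol. 70, no. 2, 1995.

[10] A. Amarilli, C. David, N. Francis, V. Marsault, M. Monet, and Y. Strozecki, "Gray codes with constant delay and constant auxiliary space," arXiv:2602.11791, 2026.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] P. Knagenhjelm and E. Agrell, "The Hadamard transform—a tool for index assignment," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.
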